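# Non-negativity and the Signal Threshold of Outlier-Robust Sparse PCA: An Odd-Moment Filter and Low-Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the signal strength required by the robust PCA framework of Yang & Xu (2015) can be reduced. For a single $\beta$-sparse spike of strength $\lambda$, with $n\le p$ samples in dimension $p$, their asymptotic guarantee needs $\lambda\gg\min\{p/n,\beta\}$. For $\beta\ge\sqrt p$, $\log p\le n$ and a small constant fraction of arbitrary outliers, we give a polynomial-time algorithm that needs only $\lambda\gg\beta^{1-2/m}\max\{1,p^{2/m}/n\}\log^3p$. Here $m\ge2$ is any fixed even integer, and it may also be odd if the spike is non-negative. We also prove lower bounds against adaptive outliers, by reduction from explicit testing problems that we show to be hard for low-degree polynomials. For non-negative spikes the two bounds have the same exponent in an explicit range of sparsities, which is non-empty for every $p=n^a$ with $a>1$. In that range, if the testing problems are hard for all efficient algorithms, non-negativity lowers the required signal by a polynomial factor exactly when $\lfloor2a\rfloor$ is odd.

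## 1. Introduction

Principal component analysis (PCA) is often applied when there are far fewer samples than variables. In this regime it helps to know that the leading component is sparse, non-negative, or both (Montanari & Richard, 2014; Asteris et al., 2014). Yang & Xu (2015) showed how to make algorithms that use such constraints robust to a constant fraction of outliers. For a single $\beta$-sparse spike of strength $\lambda$, their asymptotic guarantee (their Theorem 4) requires $\lambda\gg\min\{p/n,\beta\}$, with or without non-negativity. This raises two questions: 1) how much weaker can the signal be for an efficient robust algorithm, and 2) does the answer depend on non-negativity?

Without outliers, much less signal is needed. Thresholding the top singular vector works once $\lambda\gtrsim\sqrt{p/n}+\beta\log p/n$ (see d'Orsi et al., 2020). With outliers, most work treats spikes of bounded strength and uses on the order of $\beta^2\log p$ samples (Balakrishnan et al., 2017; Diakonikolas et al., 2024a).

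For fewer samples, the strongest tools are certificates that bound $\|Gu\|^2$ over sparse unit vectors $u$, where $G$ is the Gaussian noise matrix. A certificate is useful when its value is below $n\lambda$. In the work closest to ours, d'Orsi et al. (2020) certify the value $O(\beta(p/\beta)^{1/t})$ for fixed integers $t$ with $p\ge n^t\,\mathrm{polylog}\,n$. They also prove a low-degree lower bound for an adversary who perturbs every entry of the data. Diakonikolas et al. (2024b) certify roughly $\sqrt{\beta p}+p^{1/4}\sqrt{\beta n}$. Non-negativity cannot improve such a bound by more than a constant factor, because every sparse vector is a difference of two non-negative ones. The gain found by Montanari & Richard (2014), for clean data with $p$ proportional to $n$, is also a constant factor.

We show that with outliers the gain can be polynomial. Our algorithm removes samples using a moment tensor of order $m$, and non-negativity allows $m$ to be odd. For example, let $p=n^{3/2}$ and $\beta=n$. The condition of Yang & Xu is $\lambda\gg n^{1/2}$, and the certificates above reach $n^{3/8}$. For non-negative spikes and a small constant fraction of outliers, our algorithm reaches $n^{1/3}$. Our lower bounds give low-degree evidence that, against adaptive outliers, $1/3$ is the optimal exponent and $3/8$ cannot be beaten for spikes with arbitrary signs. They give the same evidence that no efficient certificate beats $3/8$, so the algorithm works below the certification barrier.

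**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $s_2(M)$ for the second singular value of $M$ (zero if there is none). The submatrix with rows $R$ and columns $F$ is $M_{R,F}$, and $M_R$ keeps all columns. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$. Constants $C$ depend only on parameters declared fixed. We assume exact real arithmetic, sampling and semidefinite programming.

## 2. Algorithms

This section describes the model, a computable norm on tensors, and the algorithm built on that norm.

### 2.1. Problem Setup

We use the model of Yang & Xu (2015) with one spike. The rows of $Y\in\mathbb R^{n\times p}$ consist of authentic samples, indexed by $I$, and a fixed number of outliers, at most $\rho n$, indexed by $O$. The authentic samples are independent copies of
$$y=\sqrt\lambda\,x\,v+g,\qquad x\sim\nu,\quad g\sim\mathcal N(0,I_p).$$
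Here $x$ and $g$ are independent, and $\nu$ is a fixed sub-Gaussian law with mean 0 and variance 1. The unit vector $v$ has at most $\beta$ non-zero entries. The outliers and the order of the rows are *adaptive*: they may depend on $v$ and on the authentic samples.

In the *non-negative* problem we are promised that $v\ge0$. In the *signed* problem there is no such promise. The expressed variance of a unit vector $\hat v$ is $\mathrm{E.V.}=\langle\hat v,v\rangle^2$. The squared subspace distance is $1-\mathrm{E.V.}$, so our results cover both metrics.

### 2.2. A Tractable Tensor Norm

Let $T$ be a tensor of order $m$ whose modes are all indexed by a set $R$, and let $q=\lfloor m/2\rfloor$. If $m$ is odd, fixing the first index to $i$ gives a slice $T_i$, which we view as an $R^q\times R^q$ matrix. If $m$ is even, $T$ itself is the only slice.

For a matrix $X$ whose rows and columns are indexed by $R^q\times R^q$, define the partial transpose by $X^\Gamma_{(k,l),(k',l')}=X_{(k,l'),(k',l)}$. Let
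$$|T|_X^2=\sum_i\mathrm{vec}(T_i)^\top X\,\mathrm{vec}(T_i),\qquad \|T\|_\Gamma=\max\{|T|_X:\ X\succeq0,\ X^\Gamma\succeq0,\ \mathrm{tr}X\le1\}.\tag{1}$$
Computing $\|T\|_\Gamma^2$ is a semidefinite program. The constraint is the criterion of Peres (1996), and the treatment of odd orders follows Hopkins et al. (2015) and Ge & Ma (2015).

For $T\ne0$, a maximizer $X$ defines a probability vector $\pi_l$ on $R$ for each mode $l$. For the sliced mode, $\pi_1(i)=\mathrm{vec}(T_i)^\top X\,\mathrm{vec}(T_i)/\|T\|_\Gamma^2$. For every other mode, $\pi_l(i)$ is the sum of the diagonal entries of $X$ whose index in mode $l$ is $i$.

### 2.3. The Moment Filter

Like HR-PCA (Xu et al., 2013), the algorithm removes one random sample per round. Removal according to squared eigenvector entries appears in Acharya et al. (2022) and Ivkov & Schramm (2025). Step 1 is Gaussian cloning (Brennan et al., 2018). Put
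$$N=p+n^{m/2},\qquad B(f)=\sqrt n+3\sqrt{f\log p}.$$

> **Algorithm 1** Moment Filter
>
> **Input:** $Y$, $\beta$, $m$.
>
> 1) Draw independent standard Gaussian $n\times p$ matrices $W^{(1)},\dots,W^{(m)}$, with average $\bar W$. Set $Y^{(l)}=Y/\sqrt m+W^{(l)}-\bar W$ and $R=[n]$.
>
> **Repeat** Steps 2–5 at most $n/2$ times:
>
> 2) Let $w$ be a unit eigenvector of $Y_RY_R^\top-pI$ whose eigenvalue has the largest absolute value. Flag the columns $F=\{j:|\langle w,Y_{R,j}\rangle|>\log p\}$.
>
> 3) If $|F|>2\beta+n$ or $s_2(Y_{R,F})>2B(|F|)$, let $u_1,u_2$ be the top two left singular vectors of $Y_{R,F}$. Remove one row from $R$, choosing $i$ with probability $(u_{1,i}^2+u_{2,i}^2)/2$, and start the next round.
>
> 4) Form $T=\sum_{j\notin F}Y^{(1)}_{R,j}\otimes\cdots\otimes Y^{(m)}_{R,j}$ and solve (1). If $\|T\|_\Gamma>N\log^{m+1}p$, remove one row, choosing $i$ with probability $\frac12w_i^2+\frac1{2m}\sum_l\pi_l(i)$, and start the next round.
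>
> 5) **Return** the top right singular vector of $Y_{R,F}$, padded with zeros.
>
> If $F$ is empty in Step 5, or the rounds run out, return any unit vector.

The idea is as follows. Let $\hat x$ be the normalized vector of the coefficients $x_i$ of the remaining authentic samples. Either $w$ has noticeable weight on outliers, or it is close to $\pm\hat x$. In the second case the outliers can still keep the support of $v$ out of $F$, by cancelling its contribution to $Y_R^\top w$.

If they do, $T$ is large in the direction $\hat x^{\otimes m}$, because the terms $v_j^m$ all have the same sign. Yet $T$ is small in the nearby direction $w^{\otimes m}$, by the choice of $F$. A tensor that varies so quickly has a norm much larger than that of its authentic block, and the maximizer in (1) then points to outliers.

## 3. Theoretical Guarantees

We first bound the error of Algorithm 1 and then give the lower bounds. All proofs are in the appendices.

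### 3.1. Upper Bound of Estimation Error

Let
$$\Lambda_m=\beta^{1-2/m}\max\{1,\ p^{2/m}/n\}.$$

**Theorem 1.** *Fix $\nu$ and an integer $m\ge2$. There are constants $\rho_0>0$ and $C$ with the following property. Suppose that $\rho\le\rho_0$, $\log p\le n\le p$ and $\sqrt p\le\beta\le p$. Suppose also that $m$ is even or $v\ge0$. Then w.h.p. the output of Algorithm 1 satisfies*
$$1-\mathrm{E.V.}\le C\,\frac{\Lambda_m\log^3p}{\lambda}.$$

**Remark.** We have $\Lambda_2=p/n$, and $\Lambda_m\to\beta$ as $m\to\infty$. The two terms in the condition of Yang & Xu are thus the endpoints of this family. For even $m$ with $p\ge n^{m/2}$, the quantity $n\Lambda_m$ is the value certified by d'Orsi et al. (2020), up to logarithms. The new rates are those with odd $m$. The algorithm does not need to know $\lambda$.

### 3.2. Lower Bound of Signal Strength

Fix $a>1$ and $a/2\le b<a$, and let $p=\lceil n^a\rceil$ and $\beta=\lceil n^b\rceil$. Define
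$$\kappa(r)=b\Big(1-\frac2r\Big)+\max\Big\{\frac{2a}r-1,\ \frac ar-\frac12\Big\},\qquad \kappa_+=\inf_{r=2,3,4,\dots}\kappa(r),\qquad \kappa_\pm=\inf_{r=2,4,6,\dots}\kappa(r).$$
Let $\kappa_*=\kappa_+$ for the non-negative problem and $\kappa_*=\kappa_\pm$ for the signed problem. Fix $\rho\in(0,1/2)$ and $0<\epsilon<\min\{1,\ \kappa_*-\max(0,b-1)\}$. This interval is non-empty (Appendix B).

We define two laws on $n\times p$ matrices $Z$. Under $\mathbb Q$ the entries are i.i.d. standard Gaussian. Under $\mathbb P$, draw a uniform set $O\subset[n]$ of size $\lfloor\rho n\rfloor$ and put
$$\gamma=\sqrt{|O|/n},\qquad\alpha=\sqrt{1-\gamma^2},\qquad\xi=\frac{\gamma^2\mathbf 1-\mathbf 1_O}{\alpha\gamma\sqrt n}.$$
The vector $\xi$ has unit norm and is orthogonal to $\mathbf 1$. Given $O$, the columns of $Z$ are independent copies of
$$(\tau+L\chi)\,\xi+(I_n-\xi\xi^\top)g,\qquad L=n^{(\kappa_*+1-b-\epsilon/2)/2}.\tag{2}$$
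Here $g\sim\mathcal N(0,I_n)$, $\chi$ and $\tau$ are independent. The variable $\chi$ is non-zero with probability $\delta=n^{b-a}/4$. Its non-zero value is $1$ in the non-negative problem and a uniform sign in the signed problem. The variable $\tau$ is nearly Gaussian, with the explicit density given by (8) and Lemma 6.

**Theorem 2.** *For each of the two problems, with the parameters above, the following hold.*

1. *Every polynomial $f$ of degree at most $n^{\epsilon/4}$ satisfies $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}$, uniformly in $f$.*
2. *Let $0<\lambda\le n^{\kappa_*-\epsilon}$ and fix $c>0$. Suppose that an estimator achieves $\mathrm{E.V.}\ge c$ with probability at least $c$, for every admissible $v$ and every adaptive choice of at most $\rho n$ outliers. Then there is a test that accepts $\mathbb P$ with probability at least $c-o(1)$ and accepts $\mathbb Q$ with probability $o(1)$. It uses at most $\beta$ calls to the estimator and polynomial additional time.*

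**Remark.** Both parts are unconditional, and the estimator may know all the parameters. Part 1 is the usual evidence (Kunisky et al., 2019) for the following hypothesis.

> **(H)** For the pairs $(\mathbb P,\mathbb Q)$ above, no polynomial-time test has advantage bounded away from zero.

We do not prove (H), and low-degree predictions do fail for some other problems (Jia & Vijayaraghavan, 2026).

Matching moments along a hidden direction is due to Diakonikolas et al. (2017), and d'Orsi et al. (2020) applied it to the columns in sparse PCA. Their adversary may alter every sample. Ours must leave all but $\rho n$ samples untouched, even when those samples show a large spike in their Gram matrix.

The signed pair also limits certificates. Under $\mathbb P$, the normalized indicator $u$ of $\{j:\chi_j=1\}$ is non-negative. W.h.p. it is $\beta$-sparse and $\|Zu\|^2\ge(\xi^\top Zu)^2\gtrsim\beta L^2$. So under (H), no efficient algorithm certifies $\|Gu\|^2\le n^{1+\kappa_\pm-\epsilon}$ w.h.p., even over non-negative $\beta$-sparse unit vectors.

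Say that a problem has *threshold exponent* $\kappa$ if the following holds for every small enough constant $\rho>0$ and every $\epsilon>0$. A polynomial-time algorithm has $\mathrm{E.V.}\to1$ in probability when $\lambda\ge n^{\kappa+\epsilon}$, and none achieves constant E.V. with constant probability when $\lambda\le n^{\kappa-\epsilon}$.

**Corollary 1.** *Let $a>1$ and $m=\lfloor2a\rfloor$, and suppose that*
$$a-\frac{m(m+1-2a)}4<b<a.\tag{3}$$
*Under (H), the non-negative problem has threshold exponent*
$$\kappa_+=b-1+\frac{2(a-b)}m.$$
*If $m$ is even, the signed problem has the same threshold exponent. If $m$ is odd, the signed problem is hard below the strictly larger exponent $\kappa_\pm=\min\{\kappa(m-1),\kappa(m+1)\}$.*

When $2a$ is an integer, (3) is the whole range $a/2<b<a$, and the non-negative threshold is $\beta^{1-1/a}$. When $m=2$ the threshold is $p/n$. In that part of the range (3), the exponent in the condition of Yang & Xu is optimal under (H), even with both constraints.

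### 3.3. Complexity

Each round of Algorithm 1 uses two spectral decompositions and one semidefinite program over matrices of side at most $n^m$. The total time is $p\cdot n^{O(m)}$. This is polynomial for fixed $m$, but we make no claim of practical speed.

## 4. Examples

Table 1 evaluates the bounds at four points that satisfy (3). In each row, outliers raise the required signal by a polynomial factor under (H). Non-negativity recovers part of this loss when $m$ is odd.

*Table 1. Exponents of $n$ in the signal strength, for $p=n^a$ and $\beta=n^b$. The lower bounds in the two robust columns assume (H).*

| $(a,b)$ | $m$ | Sufficient without outliers | Robust, non-negative | Robust, signed | Yang & Xu |
|---|---|---|---|---|---|
| $(5/4,\,9/8)$ | 2 | $1/8$ | $1/4$ | $1/4$ | $1/4$ |
| $(3/2,\,1)$ | 3 | $1/4$ | $1/3$ | $\ge3/8$ | $1/2$ |
| $(2,\,3/2)$ | 4 | $1/2$ | $3/4$ | $3/4$ | $1$ |
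| $(5/2,\,7/4)$ | 5 | $3/4$ | $21/20$ | $\ge13/12$ | $3/2$ |

## 5. Conclusion

We gave a robust algorithm for non-negative sparse PCA that uses odd moments, and low-degree lower bounds that match its exponent in the range (3). Three questions remain open. Our bounds need not match outside (3). The algorithm tolerates only a small constant fraction of outliers, whereas the framework of Yang & Xu has breakdown point $1/2$. Finally, the lower bound uses adaptive outliers, and the threshold may be lower for oblivious ones.

## References

Acharya, J., Jain, A., Kamath, G., Suresh, A. T., and Zhang, H. Robust estimation for random graphs. In *COLT*, 2022.

Asteris, M., Papailiopoulos, D. S., and Dimakis, A. G. Nonnegative sparse PCA with provable guarantees. In *ICML*, 2014.

Balakrishnan, S., Du, S. S., Li, J., and Singh, A. Computationally efficient robust sparse estimation in high dimensions. In *COLT*, 2017.

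Brennan, M., Bresler, G., and Huleihel, W. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*, 2018.

Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

Diakonikolas, I., Kane, D. M., Karmalkar, S., Pensia, A., and Pittas, T. Robust sparse estimation for Gaussians with optimal error under Huber contamination. *arXiv:2403.10416*, 2024a.

Diakonikolas, I., Hopkins, S. B., Pensia, A., and Tiegel, S. SoS certificates for sparse singular values and their applications. *arXiv:2412.21203*, 2024b.

d'Orsi, T., Kothari, P. K., Novikov, G., and Steurer, D. Sparse PCA: Algorithms, adversarial perturbations and certificates. In *FOCS*, 2020.

Ge, R. and Ma, T. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. In *APPROX/RANDOM*, 2015.

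Guédon, O. and Rudelson, M. $L_p$-moments of random vectors via majorizing measures. *Advances in Mathematics*, 208:798–823, 2007.

Hopkins, S. B., Shi, J., and Steurer, D. Tensor principal component analysis via sum-of-squares proofs. In *COLT*, 2015.

Ivkov, M. and Schramm, T. Fast, robust approximate message passing. In *STOC*, 2025.

Jia, H. and Vijayaraghavan, A. Low-degree method fails to predict robust subspace recovery. *arXiv:2603.02594*, 2026.

Kunisky, D., Wein, A. S., and Bandeira, A. S. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. *arXiv:1907.11636*, 2019.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Montanari, A. and Richard, E. Non-negative principal component analysis: Message passing algorithms and sharp asymptotics. *arXiv:1406.4775*, 2014.

Peres, A. Separability criterion for density matrices. *Physical Review Letters*, 77:1413–1415, 1996.

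Tropp, J. A. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230, 2015.

Xu, H., Caramanis, C., and Mannor, S. Outlier-robust PCA: The high-dimensional case. *IEEE Transactions on Information Theory*, 59:546–572, 2013.

Yang, W. and Xu, H. A unified framework for outlier-robust PCA-like algorithms. In *ICML*, 2015.

## Appendix A. Proof of Theorem 1

Throughout, $n$ is large. We may assume $\lambda\ge\Lambda_m\log^3p$, since otherwise the claim is trivial. Because $\sqrt p\le\beta\le p$ and $\max\{1,z\}\ge\sqrt z$,
$$\Lambda_m\ge\max\{1,\ \beta/n,\ \sqrt{p/n}\}.\tag{4}$$

We use two published inequalities.

**Fact 1** (Guédon & Rudelson, 2007). For i.i.d. random vectors $\psi_1,\dots,\psi_p$ in a Euclidean space and $s\ge2$,
$$\mathbb E\sup_{\|\phi\|=1}\sum_j|\langle\phi,\psi_j\rangle|^s\le C_s\Big(p\sup_{\|\phi\|=1}\mathbb E|\langle\phi,\psi_1\rangle|^s+\log p\cdot\mathbb E\max_j\|\psi_j\|^s\Big).$$

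**Fact 2** (matrix Khintchine; Tropp, 2015, Chapter 4). For fixed $d\times d$ matrices $M_i$ and independent standard Gaussian or Rademacher variables $\varepsilon_i$,
$$\mathbb E\Big\|\sum_i\varepsilon_iM_i\Big\|^2\le C\log(2d)\max\Big\{\Big\|\sum_iM_iM_i^\top\Big\|,\ \Big\|\sum_iM_i^\top M_i\Big\|\Big\}.$$

### A.1. Properties of the Norm

For $J\subset R$, let $T[J]$ be $T$ with all entries outside $J^m$ set to zero.

**Lemma 1.**

(a) *For unit vectors $u_l$, we have $|\langle T,u_1\otimes\cdots\otimes u_m\rangle|\le\|T\|_\Gamma\le\|T\|_F$.*

(b) *For feasible $X$ and any matrices $M_i,M_i'$, we have $\sum_i\mathrm{vec}(M_i)^\top X\,\mathrm{vec}(M'_i)\le\|\sum_iM_i\otimes M_i'^\top\|$. Moreover,*
$$\|T\|_\Gamma^2\le\min\Big\{\Big\|\sum_iT_iT_i^\top\Big\|,\ \Big\|\sum_iT_i^\top T_i\Big\|\Big\}.$$

(c) *If $T\ne0$ and $\|T[J]\|_\Gamma\le\frac12\|T\|_\Gamma$, then $\frac1m\sum_l\pi_l(R\setminus J)\ge1/(4m^2)$.*

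*Proof.* (a) For the first inequality, take $X=zz^\top$, where $z$ is the tensor product of the $u_l$ over the unsliced modes, and apply Cauchy–Schwarz. The second follows from $\|X\|\le1$.

(b) The left side is the inner product of $X^\Gamma$ with a column permutation of $\sum_iM_i\otimes M_i'^\top$. The matrix $X^\Gamma$ is positive semidefinite with trace at most 1, which gives the first claim. For the second, write $T_i\otimes T_i^\top$ as the product of $T_i\otimes I$ and $I\otimes T_i^\top$, in either order. Then use $\|\sum U_iV_i\|^2\le\|\sum U_iU_i^\top\|\,\|\sum V_i^\top V_i\|$.

(c) Let $V=\|T\|_\Gamma$ and let $X$ be the maximizer. Write $T=T[J]+\sum_lT^l$, where $T^l$ keeps the entries whose first index outside $J$ is in mode $l$. For the sliced mode, $|T^1|_X^2=V^2\pi_1(R\setminus J)$ by definition.

For an unsliced mode $l$, each vectorized slice of $T^l$ is zero or equals $\Pi\,\mathrm{vec}(T_i)$. Here $\Pi$ is a tensor product of coordinate projections, and its factor in mode $l$ projects onto $R\setminus J$. Both $\Pi X\Pi$ and $(\Pi X\Pi)^\Gamma=\Pi X^\Gamma\Pi$ are positive semidefinite. Hence
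$$|T^l|_X^2\le|T|^2_{\Pi X\Pi}\le V^2\,\mathrm{tr}(\Pi X)\le V^2\pi_l(R\setminus J).$$
The triangle inequality for $|\cdot|_X$ gives $\sum_l\sqrt{\pi_l(R\setminus J)}\ge1/2$. Cauchy–Schwarz finishes the proof. ∎

### A.2. Conditions on the Authentic Samples

Write $Y_I=\sqrt\lambda\,xv^\top+G$. Then $Y_I^{(l)}=\sqrt{\lambda/m}\,xv^\top+G^{(l)}$. List the authentic rows in the order in which they were drawn. A covariance computation shows that $G^{(1)},\dots,G^{(m)}$ are independent standard Gaussian matrices.

For $A\subset[m]$, let $\psi_{A,j}$ be the tensor product over $l\in A$ of the $j$-th columns of the $G^{(l)}$. Put $\Delta=N\log^2p$ and $\eta=1/(100\,\mathbb E_\nu x^4)$.

**Lemma 2.** *W.h.p. all of the following hold.*

- (E1) *$n/2\le\|x_J\|^2\le2n$ for all $J\subset I$ with $|J|\ge(1-2\eta)n$.*
- (E2) *$\|GG^\top-pI\|\le C\sqrt{np}$, $\|Gv\|\le2\sqrt n$, and $\|G_{I,F}\|\le B(|F|)$ for all $F$.*
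- (E3) *For all unit $\phi$ and $1\le|A|\le m/2$, we have $\sum_j|\langle\phi,\psi_{A,j}\rangle|^{m/|A|}\le\Delta$. For all unit $\phi$ and all $l$, we have $\|W^{(l)\top}\phi\|_m^m\le\Delta$.*
- (E4) *$\|\sum_{j\notin F}\psi_{[m],j}\|_\Gamma\le\Delta$ for all $F\subset[p]$.*

*Proof.* We will take $\rho_0\le\eta$. By the law of large numbers, $0.8n\le\|x\|^2\le2n$ and $\sum x_i^4\le2n\,\mathbb Ex^4$. By Cauchy–Schwarz, any $2\eta n$ entries carry squared mass at most $0.2n$. This proves (E1).

The first two parts of (E2) are standard. For $|F|=f\ge1$, Gaussian concentration gives $\|G_{I,F}\|\le\sqrt n+\sqrt f+2\sqrt{f\log p}$ except with probability $p^{-2f}$. A union bound completes (E2).

Since $\log p\le n$, we have $\mathbb E\max_j\|\psi_{A,j}\|^s\le Cn^{s|A|/2}$ for fixed $s$. The vectors $\psi_{A,j}$ are isotropic, and their marginals have bounded moments by Gaussian hypercontractivity. Fact 1 with $s=m/|A|$ bounds the expected suprema in (E3) by $CN\log p$, so Markov's inequality gives (E3). With $s=2$, it gives
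$$\mathbb E\|\Psi_A\|^2\le C(p+n^{|A|})\log p,\tag{5}$$
where $\Psi_A$ is the matrix with columns $\psi_{A,j}$.

For (E4), let $U=\sum_{j=1}^p\psi_{[m],j}$, and let $\mathcal B$ be the unit ball of the norm dual to $\|\cdot\|_\Gamma$. By Lemma 1(a), $\mathcal B$ lies in the Frobenius unit ball. So $\mathbb E|\langle\phi,\psi_{[m],j}\rangle|\le1$ for $\phi\in\mathcal B$. Symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\max_F\Big\|\sum_{j\notin F}\psi_{[m],j}\Big\|_\Gamma\le\mathbb E\sup_{\phi\in\mathcal B}\sum_j|\langle\phi,\psi_{[m],j}\rangle|\le p+4\,\mathbb E\|U\|_\Gamma.$$
It remains to show that $\mathbb E\|U\|_\Gamma=o(\Delta)$.

Let $A$ and $A'$ be the row modes and the column modes of a slice, and put $M_j=\psi_{A,j}\psi_{A',j}^\top$. If $m$ is even, Lemma 1(b) gives $\|U\|_\Gamma\le\|\Psi_A\|\|\Psi_{A'}\|$, and (5) suffices.

If $m$ is odd, the slices are $U_i=\sum_jg_{ij}M_j$ with $g=G^{(1)}$. Write $g=(g'+g'')/\sqrt2$ with independent standard Gaussian matrices $g',g''$, and let $U_i',U_i''$ be the corresponding slices. We have $g_{ij}g_{ik}=\mathbf 1_{j=k}+2\,\mathbb E[g'_{ij}g''_{ik}\mid g]$. Substituting this into $|U|_X^2$ and using Lemma 1(b),
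$$\mathbb E\|U\|_\Gamma^2\le n\,\mathbb E\|\Psi_{A\cup A'}\|^2+2\,\mathbb E\Big\|\sum_iU_i'\otimes U_i''^\top\Big\|.$$
By (5) and $n\le p$, the first term is at most $CN^2\log p$.

Given the $M_j$, the matrices $U_i',U_i''$ are i.i.d. and symmetrically distributed. Inserting random signs and applying Fact 2 bounds the second term by $C\sqrt{n\log p}\;\mathbb E\|U_1\|^2$. Next,
$$\Big\|\sum_jM_jM_j^\top\Big\|\le\|\Psi_A\|^2\max_j\|\psi_{A',j}\|^2,$$
and the two factors are independent. The same holds for the transposes. Fact 2 and (5) therefore give $\mathbb E\|U_1\|^2\le Cn^q(p+n^q)\log^2p$. Since $n^{q+1/2}=n^{m/2}\le N$, we obtain $\mathbb E\|U\|_\Gamma^2\le CN^2\log^{5/2}p=o(\Delta^2)$. ∎

### A.3. One Round

Assume (E1)–(E4), and consider a round in which $J=R\cap I$ has at least $(1-2\eta)n$ elements. In this subsection $O$ denotes $R\setminus J$. Let $\hat x=x_J/\|x_J\|$, padded with zeros, and let $\theta=1/(48m)$.

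**Lemma 3.** *If a row is removed in Step 3, it is an outlier with probability at least $1/8$.*

*Proof.* Write $M=Y_{R,F}$ and $B=B(|F|)$. By (E2), every unit vector $z$ orthogonal to $v_F$ satisfies $\|(Mz)_J\|\le B$.

Suppose that $s_2(M)>2B$. Choose such a $z$ in the span of the top two right singular vectors. Then $Mz/\|Mz\|$ lies in the span of $u_1,u_2$ and has squared mass at least $3/4$ on $O$. So $\|(u_1)_O\|^2+\|(u_2)_O\|^2\ge3/4$.

Otherwise $s_2(M)\le2B$ and $|F|>2\beta+n$. Let $z$ be the unit vector supported on $F\setminus\mathrm{supp}(v)$ whose entries have equal magnitude and the signs of $M^\top w$. Then
$$\|Mz\|\ge\langle w,Mz\rangle\ge\sqrt{|F|/2}\,\log p\ge6B.$$
The component of $Mz$ orthogonal to $u_1$ has norm at most $2B$. Therefore
$$\|Mz\|\,\|(u_1)_O\|\ge\|(Mz)_O\|-2B\ge\|Mz\|-3B,$$
and $\|(u_1)_O\|\ge1/2$. ∎

Let $L_j=\sqrt{\lambda/m}\,\|x_J\|\,v_j$ and $S=\sum_{j\notin F}|L_j|^m$.

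**Lemma 4.** *$\|T[J]-S\hat x^{\otimes m}\|_\Gamma\le S/2+C\Delta$.*

*Proof.* Expand $T[J]=\sum_{j\notin F}\bigotimes_l(L_j\hat x+G^{(l)}_{J,j})$ according to the set $A$ of modes that carry noise. The term $A=\emptyset$ equals $S\hat x^{\otimes m}$, because $L_j^m=|L_j|^m$. This is the only use of the assumption that $m$ is even or $v\ge0$.

The term $A=[m]$ has norm at most $\Delta$ by (E4). Here we use that restriction to $J$ does not increase the norm, by the projection argument in Lemma 1(c).

Now take any other $A$. Lemma 1(b) bounds the norm of its term by the spectral norm of a flattening, in which the sliced mode, if there is one, may join either side. Some mode is not in $A$, so we can choose the flattening to split $A$ into sets $A_1,A_2$ of size at most $q$. Its norm is at most
$$\sup_{\|\phi\|=\|\phi'\|=1}\sum_{j\notin F}|L_j|^{m-|A|}\,|\langle\phi,\psi_{A_1,j}\rangle|\,|\langle\phi',\psi_{A_2,j}\rangle|\le S^{1-|A|/m}\Delta^{|A|/m},$$
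by Hölder's inequality and (E3). An empty $A_i$ contributes the factor 1. Summing over all $A\ne\emptyset$ gives $(S^{1/m}+\Delta^{1/m})^m-S\le S/2+C\Delta$. ∎

Since $\hat x$ is supported on $J$, Lemmas 4 and 1(a) imply
$$S\le2\langle T,\hat x^{\otimes m}\rangle+C\Delta,\qquad\|T[J]\|_\Gamma\le3\langle T,\hat x^{\otimes m}\rangle+C\Delta.\tag{6}$$

**Lemma 5.** *If a row is removed in Step 4, it is an outlier with probability at least $\theta^2/2$.*

*Proof.* This is clear if $\|w_O\|\ge\theta$, so assume $\|w_O\|<\theta$. Let $H=Y_RY_R^\top-pI$. By (E1), (E2) and (4),
$$\|H_{J,J}-\lambda x_Jx_J^\top\|\le C(\sqrt{np}+n\sqrt\lambda)\le\theta^2\lambda\|x_J\|^2.$$
Since $Hw=\pm\|H\|w$ and $w_J=w-w_O$,
$$|w_J^\top Hw_J|\ge(1-3\theta^2)\|H\|\ge(1-4\theta^2)\lambda\|x_J\|^2.$$
Thus $\langle w,\hat x\rangle^2\ge1-5\theta^2$. After changing the sign of $w$ if necessary, $\|w-\hat x\|\le4\theta$.

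By the definition of $F$ and (E3), the vector $Y_R^{(l)\top}w$ has $\ell_m$ norm at most $p^{1/m}\log p+2\Delta^{1/m}$ outside $F$. Hölder's inequality gives $|\langle T,w^{\otimes m}\rangle|\le CN\log^mp$. Replacing $w$ by $\hat x$ one mode at a time and using Lemma 1(a),
$$\langle T,\hat x^{\otimes m}\rangle\le4m\theta\|T\|_\Gamma+CN\log^mp.$$
By (6), $\|T[J]\|_\Gamma\le\frac14\|T\|_\Gamma+CN\log^mp$. This is at most $\frac12\|T\|_\Gamma$, because $\|T\|_\Gamma>N\log^{m+1}p$. By Lemma 1(c), an outlier is removed with probability at least $1/(8m^2)\ge\theta^2/2$. ∎

### A.4. Completing the Proof

Take $\rho_0=\eta\theta^2/4$. During the first $\lfloor\eta n\rfloor$ rounds we have $|J|\ge(1-2\eta)n$. By Lemmas 3 and 5, each removal in these rounds hits an outlier with conditional probability at least $\theta^2/2$. There are at most $\eta\theta^2n/4$ outliers. By Azuma's inequality, the algorithm reaches Step 5 within these rounds except with probability $e^{-\Omega(n)}$.

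At that point $\|T\|_\Gamma\le N\log^{m+1}p$, so (6) gives $S\le3N\log^{m+1}p$. By sparsity and (E1),
$$\|v_{F^c}\|^2\le\beta^{1-2/m}\|v_{F^c}\|_m^2\le\beta^{1-2/m}\,\frac{2mS^{2/m}}{\lambda n}\le\frac{C\Lambda_m\log^3p}\lambda.$$
If $F$ is empty, this already proves the theorem.

Otherwise, let $P$ be the projection onto the orthogonal complement of the output $\hat v$ in $\mathbb R^F$. Then $\|Y_{R,F}P\|=s_2(Y_{R,F})\le2B(|F|)$. Restricting to the rows $J$ and using (E2) gives $\sqrt\lambda\,\|x_J\|\,\|Pv_F\|\le3B(|F|)$. Since $|F|\le2\beta+n$, (4) yields $\|Pv_F\|^2\le C\Lambda_m\log p/\lambda$. Finally, $1-\mathrm{E.V.}=\|v_{F^c}\|^2+\|Pv_F\|^2$. ∎

## Appendix B. Proof of Theorem 2

We first check that the range of $\epsilon$ is non-empty. For $r\ge2$ we have $\kappa(r)\ge b-\frac12-\frac{2b-a}r\ge\frac{a-1}2>0$. Also,
$$\kappa(r)-(b-1)=\max\Big\{\frac{2(a-b)}r,\ \frac12-\frac{2b-a}r\Big\}$$
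is positive and tends to $1/2$. So $\kappa_*>\max(0,b-1)$.

Put $\zeta=n^{-\epsilon/4}$, $\omega=\zeta n^{1/4}\ge1$ and $m=\lfloor2a\rfloor$.

### B.1. Two Nearly Gaussian Laws

Let $K(z)=\mathbb Ee^{zL\chi}$. For $r\ge1$, its coefficient of $z^r$ is $\delta L^r/r!$, except that the odd coefficients vanish in the signed problem. For each $r$ in the infimum that defines $\kappa_*$, the inequality $\kappa_*\le\kappa(r)$ gives
$$\delta L^r\le\zeta^r\quad(r\le m),\qquad\delta L^r\le n^{-a/2}\omega^r\quad(r>m).\tag{7}$$
The case $r=1$ follows from the case $r=2$. So (7) covers every non-zero coefficient with $r\ge1$. Let $K_0$ be the truncation of $K$ at degree $m$.

For a random variable $X$, write $\Phi_X(z)=\mathbb Ee^{zX-z^2/2}$. Let $\varphi$ be the standard Gaussian density and $\mathrm{He}_r$ the monic Hermite polynomials. A density $\varphi\sum_rc_r\mathrm{He}_r$ has $\Phi(z)=\sum_rc_rz^r$.

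**Lemma 6.** *Fix an even integer $M$. There is a constant $C_1$ such that the following holds for all small $\zeta$. If $|c_r|\le(2\zeta)^r$ for $1\le r<M$, then*
$$\varphi\cdot\Big(1+\sum_{r=1}^{M-1}c_r\mathrm{He}_r+C_1\zeta^M\mathrm{He}_M\Big)$$
*is a probability density.*

*Proof.* The function integrates to 1. Choose $C_1$ so that $1-\sum_{r=1}^{M-1}|2y|^r+C_1y^M\ge(1+y^M)/2$ for all real $y$. With $y=\zeta x$ and $r\le M$, we have $\zeta^r\mathrm{He}_r(x)=y^r+O(\zeta^2(1+y^M))$. So the function is positive for small $\zeta$. ∎

Fix an even constant $M>m$ with $\zeta^M\le p^{-2}$. By (7) and induction, the coefficient of $z^r$ in the power series $1/K_0$ has magnitude at most $(2\zeta)^r$. Also $\gamma\le\alpha$. Lemma 6 therefore defines independent random variables $\tau$ and $s$ with
$$\Phi_\tau(z)=[1/K_0(z)]_{<M}+C_1(\zeta z)^M,\qquad\Phi_s(z)=K_0(\gamma z/\alpha)+C_1(\zeta z)^M,\tag{8}$$
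where $[\cdot]_{<M}$ keeps the terms of degree below $M$.

The polynomial $\Phi_\tau K_0-1$ has bounded degree and coefficients $O(p^{-2})$. This has two consequences.

First, $t=\tau+L\chi$ has $\Phi_t=\Phi_\tau K_0+\Phi_\tau(K-K_0)$. By (7), the coefficients $f_r$ of $\Phi_t$ satisfy
$$f_0=1,\qquad|f_r|\le Cp^{-1/2}\omega^r\quad(r\ge1).\tag{9}$$

Second, $\Phi_{\alpha s+\gamma\tau}(z)=\Phi_s(\alpha z)\Phi_\tau(\gamma z)$ is a polynomial of bounded degree whose non-constant coefficients are $O(p^{-2})$. By uniqueness of moment generating functions, these are the Hermite coefficients of the density of $\alpha s+\gamma\tau$ relative to $\varphi$. Hence
$$d_{\mathrm{TV}}\big(\alpha s+\gamma\tau,\ \mathcal N(0,1)\big)=O(p^{-2}).\tag{10}$$

Thus $\tau$ cancels the low moments of the spike along $\xi$. Adding $s$ along the known direction $\mathbf 1$ will restore Gaussian noise on the authentic rows.

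### B.2. Proof of Part 1

Given $\xi$, the likelihood ratio of column $j$ is $\sum_rf_r\mathrm{He}_r(\langle\xi,Z_j\rangle)$. Let $\xi'$ be an independent copy of $\xi$, and let $D=1/\zeta$. By Hermite orthogonality, the projection $\mathcal L$ of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $D$ satisfies
$$\mathbb E_{\mathbb Q}\mathcal L^2=\sum_{r_1+\dots+r_p\le D}\mathbb E\big[\langle\xi,\xi'\rangle^{r_1+\dots+r_p}\big]\prod_jr_j!\,f_{r_j}^2.$$

We have $\langle\xi,\xi'\rangle=(|O\cap O'|-\gamma^4n)/(\alpha^2\gamma^2n)$. Hoeffding's inequality for the hypergeometric law gives $\mathbb E|\langle\xi,\xi'\rangle|^r\le(CD/n)^{r/2}$ for $r\le D$. Using $r!\le D^r$, (9) and $\omega^2/\sqrt n=\zeta^2$,
$$\mathbb E_{\mathbb Q}\mathcal L^2\le\Big(1+\frac Cp\sum_{r\ge1}(CD^{3/2}\zeta^2)^r\Big)^p=1+O(\sqrt\zeta).$$
By Cauchy–Schwarz, $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le(\mathbb E_{\mathbb Q}\mathcal L^2-1)\,\mathrm{Var}_{\mathbb Q}f$. ∎

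### B.3. Proof of Part 2

Let $e=\mathbf 1/\sqrt n$, $\mu=\gamma L/(\alpha\sqrt n)$ and $\beta'=\lceil4\beta/c\rceil$. Given $Z$, the test draws independent copies $s_j$ of $s$ and forms the matrix $Z'$ with columns
$$Z'_j=Z_j+(s_j-\langle e,Z_j\rangle)\,e.$$
For each integer $k\in[\beta/8,\beta]$, it then does the following.

1. Draw $x_1,\dots,x_n$ from $\nu$, and set $\theta_i=\sqrt\lambda\,x_i/(\mu\sqrt k)$. Skip this $k$ if some $|\theta_i|>1$.
2. Form the rows $y_i=\theta_iz_i'+\sqrt{1-\theta_i^2}\,g_i'$, where $z_i'$ is row $i$ of $Z'$ and the $g'_i$ are fresh standard Gaussian vectors.
3. Run the estimator on $Y$. Let $u$ keep the $\beta'$ largest-magnitude entries of its output $\hat v$. Accept if $\|Zu\|>B(\beta')$.

The test rejects if no $k$ leads to acceptance. Under $\mathbb Q$, the union bound in (E2) shows that w.h.p. no $\beta'$-sparse vector of norm at most 1 passes the last step.

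Now let $Z\sim\mathbb P$, and put $I=[n]\setminus O$ and $e_I=\mathbf 1_I/\sqrt{|I|}$. The restrictions of $e$ and $\xi$ to $I$ are $\alpha e_I$ and $\gamma e_I$. Moreover, $e$ and $\xi$ span the same plane as $\mathbf 1_I$ and $\mathbf 1_O$. By (2), column $j$ of $Z'_I$ equals
$$(\alpha s_j+\gamma\tau_j+\gamma L\chi_j)\,e_I$$
plus an independent standard Gaussian vector in the orthogonal complement of $e_I$ in $\mathbb R^I$.

Apply (10) to all $p$ columns. Given $O$ and $\chi=(\chi_j)_j$, the matrix $Z'_I$ is within total variation $O(1/p)$ of one with i.i.d. $\mathcal N(\mu\chi,I_p)$ rows.

W.h.p. the number $k$ of non-zero entries of $\chi$ lies in $[\beta/8,\beta]$. Consider the iteration with this $k$. The vector $v=\chi/\sqrt k$ is admissible. Since $\mu^2k\ge\lambda n^{\epsilon/2}/C$ and w.h.p. $\max_i|x_i|\le\log n$, the iteration is w.h.p. not skipped. The matrix $Y_I$ is then within total variation $o(1)$ of authentic samples $\sqrt\lambda\,x_iv+g_i$.

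An adaptive adversary can draw $O$, and then draw $Y_O$ from its conditional law given $(v,O,Y_I)$ in this construction. So $Y$ is within total variation $o(1)$ of a valid input. With probability at least $c-o(1)$, we therefore have $|\langle\hat v,v\rangle|\ge\sqrt c$.

On this event, $\|\hat v-u\|_\infty\le1/\sqrt{\beta'}$ and $\|v\|_1\le\sqrt\beta$ give $|\langle u,v\rangle|\ge\sqrt c/2$. The density of $\tau$ is at most $C(1+x^M)\varphi(x)$, so w.h.p. $\max_j|\tau_j|\le\log n$. Hence
$$\|Zu\|\ge|\xi^\top Zu|=\Big|\sum_j(\tau_j+L\chi_j)u_j\Big|\ge\tfrac12L\sqrt{ck}-\sqrt{\beta'}\log n.$$
The choice of $\epsilon$ ensures that $\beta L^2\ge n^{\epsilon/2}\max\{n,n^b\}$. So the right side exceeds $B(\beta')$ for large $n$, and the test accepts. ∎

## Appendix C. Proof of Corollary 1

The left end of (3) equals $a/2+(m+1)(2a-m)/4$, so $b>a/2$. For $r\le2a$, the function $\kappa(r)=b-1+2(a-b)/r$ is strictly decreasing. For $r\ge2a$, the function $\kappa(r)=b-\frac12-(2b-a)/r$ is strictly increasing. The left inequality in (3) rearranges to $\kappa(m)<\kappa(m+1)$. Thus $m$ is the unique integer minimizer of $\kappa$, which gives the stated values of $\kappa_+$ and $\kappa_\pm$.

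Since $p\ge n^{m/2}$, we have $\Lambda_m\asymp n^{\kappa(m)}$. Theorem 1 gives the upper bounds, and Theorem 2 with (H) gives the lower bounds. ∎
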